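# How closely a discrete-time $GI^X/Geo^Y/1$ queue can match its continuous-time counterpart

Claude

*Autonomous unpublished manuscript*

**Abstract:** The discrete-time $GI^X/Geo^Y/1$ queue under the early arrival system (EAS) is known to approach the continuous-time $GI^X/M^Y/1$ queue as the slot length $\Delta$ tends to zero [9]. We study how far this limit can be improved when the batch-size and service-capacity distributions are kept, and only the slotted inter-arrival distribution is chosen freely. If arriving batches have a finite maximum size $b$, then for every sufficiently small $\Delta$ some choice reproduces the pre-arrival distribution exactly. For inter-arrival densities that are bounded above by a constant and below by a decaying exponential, and for any fixed capacity distribution with finite mean, the largest $b$ that allows this is of order $1/\Delta$. For the same densities, one explicit choice has error $O(e^{-c/\Delta})$ uniformly over batch distributions and stable loads, and an example shows that only the constant $c$ can be improved. Under the late arrival system with delayed access (LAS-DA) and bounded batches, the pre-arrival error is always at least of order $\Delta$.

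## 1 Introduction

Economou and Fakinos [8] found the probability generating function (pgf) of the pre-arrival distribution of the $GI^X/M^Y/1$ queue. Cordeau and Chaudhry [7] expressed the probabilities through characteristic roots, and Barbhuiya and Gupta [3] reached them by difference equations. The slotted model $GI^X/Geo^Y/1$ was solved in [4] under LAS-DA, and by Gupta, Barbhuiya and Maity [9] under EAS.

In [9] the inter-arrival times are rounded up to whole slots, and the continuous-time probabilities are recovered as $\Delta\to0$. No rate is given. The error of this rounding is of order $\Delta$ already for $M/M/1$ (see Section 6). Other ways of passing to discrete time include fitting moments [1], tuning the time scale of a phase-type fit [5], and discretizing a workload process with error bounds [12]. We know of no earlier result on the best accuracy that a slotted inter-arrival distribution can give, and this is the question treated here.

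Call an inter-arrival distribution *regular* if it has a density bounded above by a constant and below by a decaying exponential. Our results, for small $\Delta$ and unchanged batch and capacity distributions, are the following.

(*i*) For every inter-arrival distribution and every finite $b$, the EAS queue can have exactly the continuous-time pre-arrival distribution, with the correct arrival rate. Its outside observer then sees exactly the continuous-time time-average distribution (Theorem 1).

(*ii*) For regular input, exact agreement is possible when $(b+2)\Delta\le c_0$ and impossible when $b\Delta>C_1$. Neither constant depends on the batch-size distribution (Theorems 2 and 4).

(*iii*) For regular input, one choice has error $O(e^{-c/\Delta})$ for all stable batch and capacity distributions. For an explicit batch distribution, every choice has error at least $e^{-C/\Delta}$ (Theorems 3 and 5).

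(*iv*) An error of order $\Delta$ cannot be avoided under LAS-DA with finite $b$. It also cannot be avoided under EAS if the arrival rate is kept and both epochs considered in [9] are to be matched (Theorem 6).

Several of our tools come from elsewhere. The constructions start from uniformization [10]. They then use the fact that binomial thinning restricts a pgf to a small disc tangent to the unit circle. Moitra and Saks [13] and Polyanskiy, Suresh and Wu [14] exploited this fact, together with bounded analytic functions, in population recovery. Proposition 9 of [14] would give a lower bound $\exp(-C\Delta^{-1}\log(1/\Delta))$ on the unit disc for the function in our Lemma 2. We remove the logarithm, which is what makes (*ii*) and (*iii*) sharp in order. For this we test against a square of Meixner polynomials, a device from work on multiple zeros of polynomials; see Krasikov [11] and also [6].

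Section 2 describes the two queues. Section 3 constructs the slotted inter-arrival distributions, and Section 4 proves the matching lower bounds. Section 5 treats arbitrary epochs and LAS-DA. Section 6 gives a numerical illustration, and Section 7 concludes.

## 2 Model description

In the continuous-time queue, the inter-arrival times are independent copies of $\widehat A>0$, with finite mean $1/\widehat\lambda$ and Laplace–Stieltjes transform $A^*$. The batch size $X\ge1$ has probability mass function (pmf) $g_i$, pgf $G$, finite mean $\overline g$ and maximum value $b\le\infty$. Thus $g_b>0$ when $b$ is finite. The service capacity $Y\ge1$ has pmf $y_i$, pgf $Y(s)$ and finite mean $\overline y$. Service times are exponential, and a completion removes $\min(Y,n)$ of the $n$ customers present.

We choose the time unit so that the service rate is $1$, and assume $\rho=\widehat\lambda\overline g/\overline y<1$. The pre-arrival and time-average distributions are denoted by $\widehat p^{\,-}$ and $\widehat p$.

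The slotted queue has slot length $\Delta\le1/4$. As in [9], it has the same $G$ and $Y$, and service probability $\mu=\Delta$. Its inter-arrival pmf $a_n$, $n\ge1$, has pgf $A$ and finite mean $1/\lambda$, and is ours to choose. We call it *admissible* if $\lambda\overline g<\Delta\overline y$, and *mean-preserving* if $\lambda=\widehat\lambda\Delta$. A mean-preserving pmf is admissible.

The EAS equations of [9] describe the recursion
$$N_{k+1}=(N_k+X_k-S_k)^+.\tag{1}$$
Here $X_k$ is the batch arriving just after boundary $k$, or zero if there is none. The $S_k$ are independent of each other and of the arrivals, with pgf $1-\Delta+\Delta Y(s)$. We write $p^-$ for the steady-state law of $N_k$ at arrivals. The long-run laws of $N_k$ (arbitrary epoch) and $N_k+X_k$ (outside observer) are $p$ and $p^o$.

The input is *regular* if $\widehat A$ has a density $f$ such that, for some positive $\alpha,\beta,\Gamma$,
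$$\alpha e^{-\beta t}\le f(t)\le\Gamma,\qquad t>0.\tag{R}$$
This covers Poisson and hyperexponential input, and every distribution whose hazard rate lies between two positive constants. It excludes, for example, deterministic input. We assume (R) only where we say so.

For a sequence or power series, $\|\cdot\|$ is the sum of the absolute values of its coefficients. This norm is submultiplicative. Positive constants $c,C$ may change from line to line, but never depend on $\Delta$ or on the pmf $a_n$.

## 3 Analysis of the model

### 3.1 Steady-state distributions and characteristic roots

In the two queues, the numbers of potential completions in an inter-arrival time have pgfs
$$D(\zeta)=A(1-\Delta+\Delta\zeta),\qquad \widehat D(\zeta)=A^*(1-\zeta).\tag{2}$$
Put $\delta=D-\widehat D$ and $\Phi(s)=D(Y(s))$. Hats will always mark the continuous-time versions of the objects defined below.

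From one arrival to the next, the queue moves from $n$ to $(n+W)^+$, where $Ez^W=G(z)\Phi(1/z)$. For an admissible pmf we have $EW<0$, and $p^-$ is the law of the maximum of the random walk $W_k$ with step $W$.

Let $H(z)=\sum_{n\ge1}h_nz^n$ be the defective pgf of the first strict ascending ladder height. Let $L$ be the pgf of the absolute value of the first weak descending ladder height. We use the Wiener–Hopf factorization and the two standard formulas for the maximum [2, Chapter VIII]:
$$1-G(1/s)\Phi(s)=\big(1-H(1/s)\big)\big(1-L(s)\big),\qquad |s|=1,\tag{3}$$
$$P^-(z):=\sum_np_n^-z^n=\frac{p_0^-}{1-H(z)}=\exp\sum_{k\ge1}\frac{Ez^{W_k^+}-1}{k}.\tag{4}$$
Since $1-L(0)\ge P(W<0)>0$, the factor $1-L$ has no zero in the open unit disc.

By (4), $H-\widehat H=(1-H)(1-\widehat H)(P^-/p_0^--\widehat P^-/\widehat p_0^{\,-})$. Hence
$$\|H-\widehat H\|\le\frac{12\,\|p^--\widehat p^{\,-}\|}{(\widehat p_0^{\,-})^2}\qquad\text{if }\ \|p^--\widehat p^{\,-}\|\le\widehat p_0^{\,-}/2.\tag{5}$$

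Now let $b<\infty$. Then $H$ has degree $b$, because $h_b\ge g_b\Phi(0)>0$. The monic polynomial $\chi(s)=s^b(1-H(1/s))$ has all its zeros in $0<|s|<1$. With $\check G(s)=\sum_ig_is^{b-i}$, equation (3) becomes
$$s^b-\check G(s)\Phi(s)=\chi(s)(1-L(s)),\qquad |s|\le1.$$
So the zeros of $\chi$ are the characteristic roots used in [9]. Let $r_1,\dots,r_b$ be the zeros of $\widehat\chi$, listed with multiplicity. Subtracting the identities for the two queues gives
$$\check G(s)\,\delta(Y(s))=\widehat\chi(s)(1-\widehat L(s))-\chi(s)(1-L(s)).\tag{6}$$

We have $\check G(r_j)\ne0$, since $\check G(r_j)\widehat\Phi(r_j)=r_j^b$. If $\chi=\widehat\chi$, then (6) shows that $\widehat\chi$ divides $\delta(Y(s))$ among analytic functions on the open unit disc. Conversely, such divisibility makes $\widehat\chi$ divide $\chi$, so the two polynomials are equal. By (4), $\chi=\widehat\chi$ is equivalent to $p^-=\widehat p^{\,-}$.

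For the other epochs, let $\mathsf G$ and $\mathsf K$ be the transition matrices of $n\mapsto n+X$ and $n\mapsto(n-Y)^+$. For finite or infinite $b$, recursion (1) gives
$$p^o=p+\lambda p^-(\mathsf G-I),\qquad p=p^o\big((1-\Delta)I+\Delta\mathsf K\big).\tag{7}$$
For a mean-preserving pmf, (7) and rate balance in continuous time yield
$$p^o(I-\mathsf K)=\widehat\lambda\,p^-(\mathsf G-I),\qquad \widehat p(I-\mathsf K)=\widehat\lambda\,\widehat p^{\,-}(\mathsf G-I).\tag{8}$$
If a summable sequence $\pi$ has sum zero, then $\pi\mathsf K^n\to0$. Hence $I-\mathsf K$ is injective on such sequences. We have proved the following criterion.

**Lemma 1.** *Let $b<\infty$ and let the pmf be admissible. Then $p^-=\widehat p^{\,-}$ if and only if $\delta(Y(s))$ vanishes at $r_1,\dots,r_b$, counted with multiplicity. If this holds and the pmf is mean-preserving, then also $p^o=\widehat p$.*

### 3.2 Inter-arrival distributions giving exact agreement

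Consider the mixed Poisson probabilities
$$\widehat a_n=E\Big[e^{-\widehat A/\Delta}\frac{(\widehat A/\Delta)^n}{n!}\Big],\qquad n\ge0.$$
They have pgf $A^*((1-w)/\Delta)$ and mean $1/(\widehat\lambda\Delta)$, and they would give $\delta=0$. However, $\widehat a_0>0$, and the model does not allow two batches in one slot. We must remove this atom.

Suppose that $Q(w)=\sum q_nw^n$ has real coefficients and satisfies
$$q_0=1,\qquad \widehat a_0|q_n|\le\widehat a_n,\qquad Q(1)=Q'(1)=0.\tag{9}$$
Then $a_n=\widehat a_n-\widehat a_0q_n$ is a mean-preserving pmf on $n\ge1$, and
$$\delta(\zeta)=-\widehat a_0\,Q(1-\Delta+\Delta\zeta).\tag{10}$$

Let $b<\infty$ and $m=b+2$. Put $w_j=1-\Delta+\Delta Y(r_j)$ for $j\le b$, and $w_{b+1}=w_{b+2}=1$. This list is closed under conjugation and lies in the disc $|w-(1-\Delta)|\le\Delta$. If $Q$ vanishes on the list, with multiplicity, then $\delta(Y(s))$ is divisible by $\prod_j(Y(s)-Y(r_j))$, and Lemma 1 applies. We find such a $Q$ in two cases.

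*Case 1: $\widehat A\ge t_0$ almost surely, for some $t_0>0$.* Take $Q(w)=\prod_j(1-w/w_j)$. Since $|w_j|\ge1/2$, we have $|q_n|\le(2m)^n/n!$. Also $\widehat a_n\ge\widehat a_0(t_0/\Delta)^n/n!$. So (9) holds when $\Delta\le t_0/(2m)$.

*Case 2: the support of $\widehat A$ accumulates at $0$.* Let $\mathcal V$ consist of the real sequences in the complex span of the sequences $n^iw_j^n$, where $i$ is less than the multiplicity of $w_j$. They grow at most linearly, so they are summable against $\widehat a_n$. We claim that for all small $\Delta$, uniformly in the list,
$$\widehat a_0|\phi(0)|\le\sum_{n\ge1}\widehat a_n|\phi(n)|,\qquad\phi\in\mathcal V.\tag{11}$$

Suppose that (11) fails along a sequence $\Delta\to0$. Write the offending sequence as $\phi(n)=F(n\Delta)$, where
$$\prod_{j=1}^m\Big(\frac d{dt}-\omega_j\Big)F=0,\qquad \omega_j=\frac{\log w_j}{\Delta},\qquad|\omega_j|\le4.$$
Scale $F$ so that $(F(0),\dots,F^{(m-1)}(0))$ is a unit vector. Along a subsequence, these vectors and the $\omega_j$ converge. Then $F$ converges locally uniformly to an entire function $F_0\not\equiv0$.

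The law of $n\Delta$ under $\widehat a_n$ converges weakly to that of $\widehat A$. Therefore
$$\liminf\sum_{n\ge0}\widehat a_n|F(n\Delta)|\ge E|F_0(\widehat A)|>0.$$
The last inequality holds because the zeros of $F_0$ cannot accumulate. But the failure of (11) bounds the sum by $2\widehat a_0$, which tends to zero. This proves the claim.

By (11) and the Hahn–Banach theorem, there are $\psi_n\in[-1,1]$ such that $\widehat a_0\phi(0)=\sum_{n\ge1}\widehat a_n\psi_n\phi(n)$ for all $\phi\in\mathcal V$. Set $q_0=1$ and $q_n=-\widehat a_n\psi_n/\widehat a_0$. Then $\sum q_n\phi(n)=0$ on $\mathcal V$, so $Q$ vanishes on the list and satisfies (9).

**Theorem 1.** *For every $\widehat A$ and every finite $b$ there is $\Delta_0>0$ with the following property. For each $\Delta\le\Delta_0$ and all $G,Y$ with maximum batch size $b$ and $\rho<1$, some mean-preserving pmf gives $p^-=\widehat p^{\,-}$ and $p^o=\widehat p$.*

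Under (R) we can say how small $\Delta$ needs to be. Put $x=1/(1+\beta\Delta)$. Integrating (R) gives
$$\alpha\Delta x^{n+1}\le\widehat a_n\le\Gamma\Delta.\tag{12}$$
For any conjugation-closed list $w_1,\dots,w_m$ in the disc $|w-(1-\Delta)|\le\Delta$, define
$$\Theta(u)=\prod_{j=1}^m\frac{xw_j-u}{1-x\overline{w_j}\,u},\qquad Q(w)=\frac{\Theta(xw)}{\Theta(0)}.\tag{13}$$
Then $Q$ has real coefficients, vanishes on the list, and has $q_0=1$.

We have $|\Theta|=1$ on the unit circle, and $|xw_j|\ge x(1-2\Delta)\ge e^{-(\beta+4)\Delta}$. Parseval's identity gives
$$\sum_{n\ge1}q_n^2x^{-2n}=|\Theta(0)|^{-2}-1\le e^{2(\beta+4)m\Delta}-1.$$
Set
$$c_0=\frac{\log\big(1+\alpha^2/(4\Gamma^2)\big)}{2(\beta+4)}.$$
If $m\Delta\le c_0$, then $|q_n|\le\alpha x^n/(2\Gamma)$ for $n\ge1$. Since $\alpha\le\Gamma$, we also have $x\ge1/2$. Now (12) gives $\widehat a_0|q_n|\le\widehat a_n$. Applying this to the list of $b+2$ points above proves the next result.

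**Theorem 2.** *Assume (R). If $(b+2)\Delta\le c_0$, then some mean-preserving pmf gives $p^-=\widehat p^{\,-}$ and $p^o=\widehat p$.*

### 3.3 One inter-arrival distribution for all batch distributions

We continue to assume (R), and now allow $b=\infty$. Constants in this subsection depend only on the inter-arrival distribution. In (13) take $m=\lfloor c_0/\Delta\rfloor\ge4$ and all $w_j=1$. The resulting mean-preserving pmf has pgf
$$A(w)=A^*\Big(\frac{1-w}{\Delta}\Big)-A^*\Big(\frac1\Delta\Big)\Big(\frac{1-w}{1-x^2w}\Big)^m.\tag{14}$$

Let $\nu=(x^{-2}-1)/\Delta\ge2\beta$ and $T(\zeta)=(1-\zeta)/(\nu+1-\zeta)$. By (10),
$$\delta(\zeta)=(1-\zeta)^3\eta(\zeta),\qquad \eta(\zeta)=-\frac{\widehat a_0\,x^{-2m}\,T(\zeta)^{m-3}}{(\nu+1-\zeta)^3}.$$
On the unit disc, $\operatorname{Re}\,(1-\zeta)^{-1}\ge1/2$. Hence $|T|\le1/(1+\beta)$ there. Moreover $|\nu+1-\zeta|\ge\nu$, $|T'|\le1/\nu$, $x^{-2m}\le e^{2\beta c_0}$ and $m\widehat a_0\le\Gamma c_0$. So $|\eta|+|\eta'|\le C(1+\beta)^{-m}$ on the closed disc. By the Cauchy–Schwarz inequality and Parseval's identity,
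$$\|\eta\|\le|\eta(0)|+2\max_{|\zeta|=1}|\eta'(\zeta)|\le Ce^{-c/\Delta}.\tag{15}$$

We next transfer (15) to the queue, with no loss as $\rho\to1$. By unimodality, $\|(1-\zeta)e^{-t(1-\zeta)}\|$ is twice the largest probability of a Poisson distribution with mean $t$. It is therefore at most $C(1+t)^{-1/2}$. Split $t$ into three equal parts and average over the $l$th arrival epoch $\tau_l$, with $\tau_0=0$. This gives
$$\|(1-\zeta)^3\widehat D^{\,l}\|\le C\,E(1+\tau_l)^{-3/2}.$$
The right side is summable in $l$, because the expected number of renewals in a unit interval is uniformly bounded. Hence
$$\sigma:=\sum_{l\ge0}\|\delta\widehat D^{\,l}\|\le Ce^{-c/\Delta}.$$

Take $\Delta$ so small that $\sigma\le1/2$, and expand $D^k=(\widehat D+\delta)^k$. We have $\frac1k\binom kj=\frac1j\binom{k-1}{j-1}$, and $\binom{k-1}{j-1}$ counts the ways to write $k-j$ as an ordered sum of $j$ nonnegative integers. Thus
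$$\sum_{k\ge1}\frac{\|D^k-\widehat D^k\|}{k}\le\sum_{j\ge1}\frac1j\sum_{k\ge j}\binom{k-1}{j-1}\|\delta^j\widehat D^{k-j}\|\le\sum_{j\ge1}\frac{\sigma^j}{j}=-\log(1-\sigma).$$
The laws of $W_k^+$ and $\widehat W_k^+$ arise from those with pgfs $D^k$ and $\widehat D^k$ through the same Markov kernel. So (4) gives $P^-=\widehat P^-e^{\Lambda}$ with $\|\Lambda\|\le-\log(1-\sigma)$. It follows that $\|p^--\widehat p^{\,-}\|\le\sigma/(1-\sigma)$.

The outside observer sees the content just after the latest arrival, reduced by an independent number of potential completions. The age of the arrival process has pgf $\lambda(1-A(w))/(1-w)$, so this number has pgf $\widehat\lambda(1-D(\zeta))/(1-\zeta)$. In continuous time the same formula holds with $\widehat D$. Hence $\|p^o-\widehat p\|\le\|p^--\widehat p^{\,-}\|+4\widehat\lambda\|\eta\|$.

**Theorem 3.** *Assume (R). For all sufficiently small $\Delta$, formula (14) defines a mean-preserving pmf for which*
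$$\|p^--\widehat p^{\,-}\|+\|p^o-\widehat p\|\le Ce^{-c/\Delta}.$$
*The pmf, the constants and the range of $\Delta$ are the same for all $G$ and $Y$ with $\rho<1$, including unbounded batch sizes.*

## 4 Lower bounds

Throughout this section we assume (R) and $\Delta\le\min(1/4,1/\beta)$. By (12), $\widehat a_0\ge\alpha\Delta/2$ and $\widehat a_n\le\Gamma\Delta$. The pmf $a_n$ need not be mean-preserving.

### 4.1 The cost of removing the atom at zero

We first show that $\delta$ cannot be too small. Put $\kappa=1-\Delta$ and $e_k(n)=\binom nk(\Delta/\kappa)^k$. By (2), the Taylor coefficients of $\delta$ at zero are
$$\delta_k=\sum_{n\ge0}(a_n-\widehat a_n)\kappa^ne_k(n),\qquad a_0=0.\tag{16}$$

The Meixner polynomials $M_j(n)=\sum_k(-1)^k\binom jke_k(n)$ have $M_j(0)=1$ and satisfy the classical relations
$$\sum_{n\ge0}\kappa^nM_i(n)M_j(n)=\frac{\mathbf 1_{\{i=j\}}}{\Delta\kappa^j},\qquad \Delta nM_j=\kappa(j+1)(M_j-M_{j+1})+j(M_j-M_{j-1}).$$
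For a finite sum $R=\sum_j\kappa^jd_jM_j$, these relations and summation by parts give
$$\sum_{n\ge0}n\kappa^nR(n)^2=\Delta^{-2}\sum_{j\ge0}(j+1)\kappa^{j+1}(d_{j+1}-d_j)^2.$$
Take $d_j=(m-j)^+$, where now $m=\lceil(1+\sqrt{2(\Gamma+1)/\alpha})/\Delta\rceil$. Then
$$\sum_nn\kappa^nR(n)^2\le\Delta^{-4},\qquad R(0)=\frac m\Delta-\frac{\kappa(1-\kappa^m)}{\Delta^2}\ge\frac{m\Delta-1}{\Delta^2}.$$

The polynomial $\Psi(n)=(n-1)R(n)^2$ has degree $2m-1$ and is nonnegative for $n\ge1$. So $\sum a_n\kappa^n\Psi(n)\ge0$, and
$$\sum_n(a_n-\widehat a_n)\kappa^n\Psi(n)\ge\widehat a_0R(0)^2-\Gamma\Delta\sum_nn\kappa^nR(n)^2\ge\Delta^{-3}.\tag{17}$$

It remains to expand $\Psi$ in the basis $e_k$. Let $\|\cdot\|_*$ be the sum of the absolute values of the coefficients in that basis. The identity
$$\binom ni\binom nj=\sum_{k=\max(i,j)}^{i+j}\frac{k!}{(k-i)!\,(k-j)!\,(i+j-k)!}\binom nk$$
and the bound $\Delta/\kappa\le1$ give $\|e_ie_j\|_*\le\sum_{k\le i+j}3^k\le4^{i+j}$. Also $\|R\|_*\le m2^m$ and $\|n-1\|_*=1/\Delta$. Hence $\|\Psi\|_*\le m^24^{5m}/\Delta$.

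By (16) and (17), some $k<2m$ has $|\delta_k|\ge(m\Delta)^{-2}4^{-5m}$. Cauchy's estimate now gives the following.

**Lemma 2.** *For each $\theta\in(0,1]$ there is $C=C(\theta,\alpha,\Gamma)$ such that every pmf on the positive integers satisfies*
$$\max_{|\zeta|\le\theta}|\delta(\zeta)|\ge e^{-C/\Delta}.$$

### 4.2 The largest batch size allowing exact agreement

Let $b<\infty$ and suppose that $p^-=\widehat p^{\,-}$. By Lemma 1, $\delta$ vanishes at the points $Y(r_j)$. We show that this produces at least $cb$ zeros in a fixed compact set, whatever $G$ may be.

The derivative $Y'$ is continuous on the closed unit disc, and $Y'(1)>0$. Choose $d\in(0,1/2)$ such that $\operatorname{Re}Y'>0$ on the convex set $\{|s|\le1,\ |s-1|\le3d\}$. Then $Y$ is injective on this set. Choose $\xi$ with $|\xi|=1$ and $|\xi-1|=2d$, put $t=1-d^2/32$, and let
$$\mathcal S=\{|s|\le t\}\cup\{|s|\le1,\ |s-\xi|\le d\}.$$

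The image $Y(\mathcal S)$ is a compact subset of the closed unit disc that omits $1$. It therefore lies in $\Omega=\{|\zeta+1|<2\}$. Moreover, $Y$ takes each value at most $n_0$ times on $\mathcal S$, counted with multiplicity, where $n_0$ depends only on $Y$. On the second part of $\mathcal S$ this follows from $\operatorname{Re}Y'>0$. On the first part it follows from Hurwitz's theorem and compactness of the set of values.

Since $1-\widehat H(z)=\prod_j(1-r_jz)$, we have
$$\sum_{i\ge1}\Big(\sum_jr_j^i\Big)z^i=\frac{z\widehat H'(z)}{1-\widehat H(z)}.$$
The coefficients of $1/(1-\widehat H)$ are renewal probabilities. Hence $0\le\sum_jr_j^i\le\sum_{k\le i}k\widehat h_k\le i$. Now consider the Poisson kernel
$$\mathcal P(s)=\frac{1-t^2|s|^2}{|\xi-ts|^2}=1+2\operatorname{Re}\sum_{i\ge1}(t\overline\xi s)^i.$$
The bound on the power sums gives $\sum_j\mathcal P(r_j)\ge b-2/(1-t)^2$.

On the unit disc, $\mathcal P\le2/(1-t)$. Outside $\mathcal S$ we have the better bound $\mathcal P\le4(1-t)/(d/2)^2=1/2$. Consequently, if $b\ge8/(1-t)^2$, at least $(1-t)b/8$ roots lie in $\mathcal S$. So $\delta$ has at least $(1-t)b/(8n_0)$ zeros in $Y(\mathcal S)$, counted with multiplicity.

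On $\Omega$ we have $|1-\Delta+\Delta\zeta|<1$, so $\delta$ is analytic there and $|\delta|\le2$. Divide $\delta$ by the Blaschke factors of $\Omega$ at these zeros. The quotient is still bounded by $2$. By compactness, each factor has modulus at most $\vartheta<1$ on $|\zeta|\le1/2$, where $\vartheta$ depends only on $Y$. Thus
$$\max_{|\zeta|\le1/2}|\delta(\zeta)|\le2e^{-cb}.$$
Comparison with Lemma 2 gives $b\le C/\Delta$. The remaining values $b<8/(1-t)^2$ are covered by enlarging $C$.

**Theorem 4.** *Assume (R) and $\Delta\le\min(1/4,1/\beta)$. There is a constant $C_1$, depending only on $\alpha$, $\Gamma$ and $Y$, with the following property. If $b$ is finite and $b\Delta>C_1$, then for every batch-size distribution with maximum $b$ and $\rho<1$, no admissible pmf gives $p^-=\widehat p^{\,-}$.*

### 4.3 A batch distribution that forces the exponential rate

Fix any $Y$ with $\widehat\lambda<\overline y$, and choose $\gamma\in(0,1]$ with $\widehat\lambda(1+\gamma)<\overline y$. For $b\in\{2,4,8,\dots\}\cup\{\infty\}$, define
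$$g_n=\gamma2^{-n}\quad(n=2,4,8,\dots;\ n\le b),\tag{18}$$
and put the remaining mass at $1$. Then $\overline g\le1+\gamma$, so $\rho<1$. Constants in this subsection depend on $\widehat A$, $Y$ and $\gamma$, but not on $b$.

The batch size is stochastically largest when $b=\infty$. Hence $\widehat p_0^{\,-}\ge p_*$ for some $p_*>0$ independent of $b$. Let $\varepsilon=\|p^--\widehat p^{\,-}\|$. In proving a lower bound we may assume $\varepsilon\le p_*/2$. Then $p_0^-\ge p_*/2$, and (5) gives $\|H-\widehat H\|\le C\varepsilon$.

Define
$$U(s)=\frac1{1-L(s)}=\sum_ku_ks^k,\qquad V(s)=\Phi(s)U(s)=\sum_kv_ks^k.$$
We first bound these coefficients. Balance at state $0$ gives $p_0^-P(W>0)\le P(W<0)$. Also $P(W=0)\le\max_ng_n\le1-\gamma/4$. Therefore $1-L(0)\ge P(W<0)\ge p_*\gamma/16$. Since $u_k$ is a renewal measure, we get
$$0\le u_k,v_k\le u_0\le16/(p_*\gamma).$$
The same bound holds in continuous time.

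We may thus multiply (3) by $U$ and compare coefficients, all sums being absolutely convergent. This gives
$$h_n=\sum_{k\ge0}g_{n+k}v_k\quad(n\ge1),\qquad u_k=\mathbf 1_{\{k=0\}}+\sum_{n\ge1}g_nv_{n+k}\quad(k\ge0).\tag{19}$$

The gaps in (18) let us recover $V$ from $H$. Let $B$ be a power of two with $4\le B\le b$. For $0\le k<B/2$, the first identity in (19) reads
$$h_{B-k}=\gamma2^{-B}v_k+\sum_{n\ge2B}g_nv_{n-B+k},$$
and the last sum is at most $C2^{-2B}$. Subtracting the continuous-time identity, we obtain
$$|v_k-\widehat v_k|\le C(2^B\varepsilon+2^{-B}),\qquad k<B/2.$$
Splitting the second sum in (19) at $n=B/4$ then gives
$$|u_k-\widehat u_k|\le C(2^B\varepsilon+2^{-B/4}),\qquad k<B/4.$$

All remaining coefficients are bounded. So $|U-\widehat U|$ and $|V-\widehat V|$ are at most $C(2^B\varepsilon+2^{-B/4})$ on $|s|\le1/2$. The same is true of
$$\delta(Y(s))=\Phi-\widehat\Phi=(1-L)\big[(V-\widehat V)-\widehat\Phi\,(U-\widehat U)\big].$$
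By the open mapping theorem, the image of $|s|<1/2$ under $Y$ contains a disc $|\zeta|\le\theta$. Lemma 2 now yields
$$e^{-C'/\Delta}\le C(2^B\varepsilon+2^{-B/4}).$$
Choose the least power of two $B\ge4$ with $C2^{-B/4}\le\frac12e^{-C'/\Delta}$. Then $B=O(1/\Delta)$. Provided that $b\ge B$, we conclude that $\varepsilon\ge e^{-C''/\Delta}$.

**Theorem 5.** *Assume (R), $\widehat\lambda<\overline y$ and $\Delta\le\min(1/4,1/\beta)$. There is a constant $C_2$, depending only on $\widehat A$, $Y$ and $\gamma$, with the following property. For the batch distribution (18) with $C_2/\Delta\le b\le\infty$, every admissible pmf satisfies*
$$\|p^--\widehat p^{\,-}\|\ge e^{-C_2/\Delta}.$$

For $b=\infty$ this is a single queue, independent of $\Delta$. By Theorems 3 and 5, its best slotted approximation has error $e^{-\Theta(1/\Delta)}$.

## 5 Results for arbitrary epochs and for LAS-DA

In this section (R) is not needed, and constants may depend on the whole continuous-time queue.

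Consider first the arbitrary-epoch distribution $p$ of [9], with a mean-preserving pmf. Equations (7) and (8) give
$$(p-\widehat p)(I-\mathsf K)=\widehat\lambda(p^--\widehat p^{\,-})(\mathsf G-I)-\widehat\lambda\Delta\,p^-(\mathsf G-I)(I-\mathsf K).$$
Since $\Delta\le1/4$, it follows that
$$\widehat\lambda\Delta\,\|\widehat p^{\,-}(\mathsf G-I)(I-\mathsf K)\|\le2\|p-\widehat p\|+3\widehat\lambda\|p^--\widehat p^{\,-}\|.\tag{20}$$
The sequence $\widehat p^{\,-}(\mathsf G-I)$ has sum zero, and its entry at $0$ is $-\widehat p_0^{\,-}\ne0$. By the injectivity noted after (8), the norm on the left of (20) is a positive constant.

Under LAS-DA, a batch arrives just before a slot boundary and cannot take part in the departure just after it. The content $\widetilde N_k$ found by a potential arrival therefore satisfies $\widetilde N_{k+1}=(\widetilde N_k-S_{k-1})^++X_k$. Then $N_k=(\widetilde N_k-S_{k-1})^+$ satisfies (1). So the LAS-DA pre-arrival distribution $\widetilde p^{\,-}$ and the EAS one, for the same pmf, are related by
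$$p^-=\widetilde p^{\,-}\big((1-\Delta)I+\Delta\mathsf K\big).$$

Let $b<\infty$, and suppose that $\varepsilon=\|\widetilde p^{\,-}-\widehat p^{\,-}\|\le\Delta$. Then
$$\|p^--\widehat p^{\,-}-\Delta\widehat p^{\,-}(\mathsf K-I)\|\le\varepsilon.\tag{21}$$
In particular, (5) gives $\|H-\widehat H\|\le C\Delta$ for small $\Delta$. For a summable sequence $\pi$, let $\ell(\pi)$ be the coefficient of $z^{2b}$ in $(1-\widehat H(z))^2\sum_n\pi_nz^n$. Then $|\ell(\pi)|\le4\|\pi\|$, and $\ell(\widehat p^{\,-})=0$ by (4). The identity
$$(1-\widehat H)^2P^-=p_0^-(1-H)+2p_0^-(H-\widehat H)+(H-\widehat H)^2P^-$$
shows that $|\ell(p^-)|\le C\Delta^2$, since the first two terms have degree at most $b$.

The sequence $\widehat p^{\,-}\mathsf K$ equals $\pi_n=\sum_iy_i\widehat p^{\,-}_{n+i}$ plus an extra mass $\sum_iy_i\sum_{l<i}\widehat p_l^{\,-}\ge\widehat p_0^{\,-}$ at zero. By (4), $\pi_n=\sum_k\widehat h_k\pi_{n-k}$ for $n\ge b$, so $\ell(\pi)=0$. Hence $\ell(\widehat p^{\,-}\mathsf K)\ge\widehat h_b^2\,\widehat p_0^{\,-}>0$. Applying $\ell$ to (21) gives
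$$\Delta\,\widehat h_b^2\,\widehat p_0^{\,-}\le4\varepsilon+C\Delta^2.$$
Together with (20), this proves our last result.

**Theorem 6.** *For each continuous-time queue of Section 2 there is $c>0$ such that the following hold for all sufficiently small $\Delta$.*

*(a) Under EAS, every mean-preserving pmf satisfies $\|p^--\widehat p^{\,-}\|+\|p-\widehat p\|\ge c\Delta$.*

*(b) Under LAS-DA with $b<\infty$, every admissible pmf satisfies $\|\widetilde p^{\,-}-\widehat p^{\,-}\|\ge c\Delta$.*

## 6 Numerical results

Take the $M/M/1$ queue, for which $b=1$ and $r_1=\widehat\lambda$. The slotted pre-arrival distribution is $(1-r)r^n$, where $r\in(0,1)$ solves $r=A(1-\Delta+\Delta r)$. Rounding up as in [9] gives
$$r=\frac{(1-\Delta)(e^{\widehat\lambda\Delta}-1)}{\Delta}=\widehat\lambda-\widehat\lambda\Big(1-\frac{\widehat\lambda}2\Big)\Delta+O(\Delta^2),$$
so its error is of order $\Delta$.

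Let $\widehat\lambda=1/2$ and $\Delta=1/4$. Rounding up gives $r=3(e^{1/8}-1)$. Bernoulli arrivals with the correct rate give $r=3/7$. By Lemma 1, a mean-preserving pmf is exact when $A(7/8)=1/2$. One such pmf is
$$a_1=\frac14,\qquad a_n=\frac9{100}\Big(\frac{25}{28}\Big)^{n-1}\quad(n\ge2).\tag{22}$$
Summing the geometric series confirms that $A(1)=1$, $A'(1)=8$ and $A(7/8)=1/2$. Table 1 compares the three choices.

**Table 1.** Pre-arrival distributions for $\widehat\lambda=1/2$ and $\Delta=1/4$.

| $n$ | continuous time | rounding up | Bernoulli | pmf (22) |
|---|---|---|---|---|
| 0 | 0.5000 | 0.6006 | 0.5714 | 0.5000 |
| 1 | 0.2500 | 0.2399 | 0.2449 | 0.2500 |
| 2 | 0.1250 | 0.0958 | 0.1050 | 0.1250 |
| 3 | 0.0625 | 0.0383 | 0.0450 | 0.0625 |
| mean | 1.0000 | 0.6651 | 0.7500 | 1.0000 |

## 7 Conclusion

With bounded batches, the pre-arrival limit obtained in [9] can be replaced by an equality at a positive slot length. This is possible under EAS and, for small slots, impossible under LAS-DA. For regular input, the equality is available up to batch sizes of order $1/\Delta$ and no further, and the best worst-case error over all batch distributions is $e^{-\Theta(1/\Delta)}$.

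The lower bounds concern slotted models that keep the batch-size and capacity distributions. We have not found the best constants in the threshold or in the exponent. The corresponding orders for input that is not regular also remain open.
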